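# Conflations of Singular Self-Similar Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *conflation* of $P_1,\dots,P_n$ is the limiting conditional distribution of independent observations from these distributions, given that they all fall in the same short dyadic interval. It is studied here for self-similar distributions with positive weights, generated by a common system of increasing contractions of the line. A separation hypothesis is assumed, which holds for all strongly separated systems, and for identical inputs under the open set condition. Whenever the conflation exists, it is an explicit self-similar distribution. For singular inputs, it exists in all units of measurement unless the system is of Pisot type with base not a power of 2. In that case it fails to exist for a residual set of scale factors. This set has Hausdorff dimension zero, and contains no algebraic number if the translations of the system are algebraic. In particular, the Cantor distribution is its own conflation, but a Baire-generic rescaling of it has no conflation with itself.

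## 1 Introduction

Hill [6] proposed conflation as a way to merge independent measurements of one quantity. An observation is drawn from each input distribution, and the draw is kept only if all the observations lie in the same dyadic interval of length $2^{-j}$. The conflation is the limiting distribution of the retained values. For discrete inputs with a common atom, and for well-behaved densities, this amounts to multiplying the mass functions or densities and normalizing.

A singular continuous distribution has neither a mass function nor a density to multiply, and [6] gives no formula for such inputs. What, for example, is the conflation of the Cantor distribution with itself? And does the answer depend on the unit in which the observations are recorded?

The closest earlier work comes from multifractal analysis. Lalley [8] used renewal theory to count optimal packings and coverings of self-similar sets. Olsen [12] proved, under the open set condition, that normalized moment measures built on suitable optimal packings and coverings converge weakly to multifractal measures. The limit found below is likewise one of the auxiliary measures of Cawley and Mauldin [3] when the inputs are identical. An optimal packing, however, moves with the set being packed. The grid in the definition of conflation is fixed in advance, and cuts different copies of the set in different places. Whether these effects average out is an arithmetic question that does not arise in [8, 12].

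That question is answered below for separated self-similar inputs. The obstruction comes from Pisot numbers, as it does for the decay of Fourier transforms in the work of Erdős [4], Salem [14], Li and Sahlsten [9], Brémont [1], and Varjú and Yu [18]. Several of their arguments are adapted here, but the resulting classification is different. The Cantor distributions with ratios $1/3$ and $1/4$ both lack Fourier decay, yet only the first has units in which its self-conflation fails to exist. To rule out failure in the usual units, a lower bound for linear forms in logarithms is used, following Stewart's work [17] on a theorem of Senge and Straus [15].

The last section verifies the separation hypothesis for several classes of inputs. It also shows, for numbers with independent digits, that without separation the retained values may condense on the rationals.

## 2 Basic Definitions and the Main Theorem

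In what follows, $n\ge2$, $e(x)=\exp(2\pi\mathrm{i}x)$, $\|x\|$ is the distance from $x$ to $\mathbb Z$, and $E[V;B]$ is the expectation of $V$ times the indicator of $B$. The letters $c$ and $C$ denote positive constants that may change from line to line. A *Pisot number* is a real algebraic integer $\theta>1$ whose other conjugates have modulus less than 1.

**Definition 2.1** ([6]). Let
$$\mu_j=\sum_{l\in\mathbb Z}\prod_{k=1}^nP_k\big((l-1)2^{-j},l2^{-j}\big]\,\delta_{l2^{-j}}.$$
If $\mu_j/\mu_j(\mathbb R)$ converges vaguely to a probability measure, that measure is the *conflation* $\&(P_1,\dots,P_n)$.

Equivalently, if $X_1,\dots,X_n$ are independent with laws $P_1,\dots,P_n$, the conflation is the weak limit of the law of $X_1$ given that all the $X_k$ lie in one dyadic interval of length $2^{-j}$.

Fix a finite system of maps
$$f_i(x)=r_ix+t_i,\qquad 0<r_i<1,\qquad i\in\mathcal I=\{1,2,\dots,|\mathcal I|\},$$
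with no common fixed point. Let $K$ be its attractor and $\rho=\min r_i$. For a word $w=i_1\cdots i_m$, write $f_w=f_{i_1}\circ\cdots\circ f_{i_m}$ and $f_w(x)=r_wx+t_w$.

The *self-similar distribution* with positive weights $p(i)$ is the law of $\lim_m f_{\omega_1\cdots\omega_m}(0)$, where the *code* $\omega$ has independent letters with law $p$. It is nonatomic and has support $K$. From now on $P_k$ is the self-similar distribution with positive weights $p_k(i)$, the variables $X_k$ are generated by independent codes, and
$$Y=\min_kX_k,\qquad Z=\max_kX_k,\qquad R=Z-Y.$$

**Definition 2.2.** Put $\lambda_i=\prod_kp_k(i)$. Since $\sum\lambda_i<1$, there is a unique $\beta>0$ such that the numbers
$$q_i=\lambda_ir_i^{-\beta}$$
sum to 1. Let $Q$ be the self-similar distribution with weights $q_i$. The inputs are *separated* if
$$H(\xi):=\xi^\beta\Pr(\xi R\le1)\quad\text{is bounded for }\xi>0.$$

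The weights $\lambda_i$ and $q_i$ are extended multiplicatively to words. Agreement of the initial letters of the codes already forces $H(\xi)\ge c$ for $\xi\ge1$ (Lemma 3.2). Separation says that other coincidences do not raise this order of magnitude. It holds if the sets $f_i(K)$ are disjoint, or if $P_1=\dots=P_n$ and the open set condition holds (Theorem 7.1).

**Definition 2.3.** The system is *lattice with base* $\theta>1$ if $r_i=\theta^{-g_i}$ for positive integers $g_i$ with greatest common divisor 1. It is of *Pisot type* if, in addition, $\theta$ is a Pisot number and all $t_i$ lie in $\mathbb Q(\theta)$ after some affine change of variable. It is *exceptional* if it is of Pisot type and $\theta$ is not a power of 2.

For $a>0$ and $x_0\in\mathbb R$, the *conflation in units* $(a,x_0)$ is the conflation of the laws of the variables $a(X_k-x_0)$.

**Theorem 2.4.** *Let $P_1,\dots,P_n$ be separated.*

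*(i) If the conflation in units $(a,x_0)$ exists, it is the image of $Q$ under $x\mapsto a(x-x_0)$.*

*(ii) If the system is not exceptional, the conflation exists in all units.*

*(iii) If the system is exceptional, there is a set $\mathcal E$ of Hausdorff dimension zero such that the conflation exists for all $a\notin\mathcal E$ and all $x_0$. If the $t_i$ are algebraic, then $\mathcal E$ contains no algebraic number.*

*(iv) If the system is exceptional and all the $P_k$ are singular, then for each $x_0$ the conflation fails to exist for a dense $G_\delta$ set of $a\in(0,\infty)$.*

Part (ii) is proved in Section 4, parts (i) and (iii) in Section 5, and part (iv) in Section 6. Taking $(a,x_0)=(1,0)$ gives the following.

**Corollary 2.5.** *If the inputs are separated and the $t_i$ are algebraic, then $\&(P_1,\dots,P_n)=Q$.*

**Example 2.6.** Let $C_r$ be the Cantor distribution generated by $rx$ and $rx+1-r$ with equal weights, $0<r<\frac12$. Here $Q=C_r$, and $\&(C_r,\dots,C_r)=C_r$ for every $r$, since the translations are algebraic whenever the system is exceptional. For $r=\frac14$ and $r=\frac25$ this identity holds in all units. For $r=\frac13$ it holds after every algebraic rescaling, but for a residual set of rescalings there is no conflation at all.

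**Example 2.7.** Let $P$ be generated by $x/2$ and $(x+3)/4$ with equal weights. Then $\&(P,P)$ has weights $q_1=(\sqrt{17}-1)/8$ and $q_2=1-q_1$. Thus the answer need not be the normalized product of the input weights.

## 3 Agreement on a Grid

The inputs are assumed to be separated throughout Sections 3–6, except in the converse statement of Lemma 3.1(i). Put
$$S(\xi)=\xi^\beta\Pr(\xi R\le1\text{ and the first letters of the codes are not all equal}).$$
A *cut set* is a finite set $W$ of words containing exactly one prefix of each infinite code, so $\sum_{w\in W}q_w=1$. Let $W(\xi,L)$ be the cut set obtained by stopping at the first word $w$ with $r_w\xi\le L$.

**Lemma 3.1.** *(i) $S$ is summable along every geometric progression with ratio greater than 1. Conversely, summability along one such progression implies separation.*

*(ii) There is a function $\epsilon(L)$, tending to $0$ as $L\to\infty$, with the following property. If $W$ is a cut set and $r_v\xi>L$ for every proper prefix $v$ of a word in $W$, then*
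$$\xi^\beta\Pr(\xi R\le1\text{ and the codes have no common prefix in }W)\le\epsilon(L).$$

*Proof.* Since $\lambda_v=q_vr_v^\beta$, conditioning on the longest common prefix $v$ of the codes gives
$$H(\xi)=\sum_vq_vS(r_v\xi).\tag{3.1}$$
The function $\xi^{-\beta}S(\xi)$ is nonincreasing and at most 1. Hence it suffices to consider the progression $\rho^{-m}$, and
$$\rho^\beta S(x)\le S(y)\le\rho^{-\beta}S(\rho x)\qquad\text{for }\rho x<y\le x.$$
The sum of $q_v$ over the words with $\rho x<r_v\xi\le x$ is the expected number of visits to that interval along a code with weights $q_i$. It is at most $C$, and is at least 1 if $x\le\xi$. Therefore
$$\rho^\beta\sum_{m=0}^MS(\rho^{-m})\le H(\rho^{-M}),\qquad \sum_{v:\,r_v\xi>L}q_vS(r_v\xi)\le C\sum_{m\in\mathbb Z:\,\rho^{-m}>L}S(\rho^{1-m}).$$
The first inequality proves summability. The second proves (ii), and with $L=0$ it proves the converse in (i). $\square$

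Let $J(v,h)=1$ if $[v,v+h)$ contains no integer, and $J(v,h)=0$ otherwise. Define the 1-periodic function
$$\Psi_\xi(s)=\xi^\beta E\,J(\xi Y+s,\xi R).$$
Say that the observations *agree* if $J(\xi(Y-x_0),\xi R)=1$. For $\xi=a2^j$, this is the conditioning event in units $(a,x_0)$. Its probability is $\xi^{-\beta}\Psi_\xi(-\xi x_0)$.

Let $\hat J(\ell,h)$ and $A_\ell(\xi)$ be the $\ell$th Fourier coefficients of $J(\cdot,h)$ and $\Psi_\xi$. For $\ell\ne0$, direct integration gives
$$A_\ell(\xi)=\xi^\beta E\big[e(\ell\xi Y)\hat J(\ell,\xi R)\big]=\frac{\xi^\beta}{2\pi\mathrm i\ell}E\big[e(\ell\xi Y)-e(\ell\xi Z);\ \xi R<1\big].\tag{3.2}$$

The event that all the codes begin with $w$ contributes exactly $q_w\Psi_{r_w\xi}(s+\xi t_w)$ to $\Psi_\xi(s)$. So for $W$ as in Lemma 3.1(ii),
$$0\le\Psi_\xi(s)-\sum_{w\in W}q_w\Psi_{r_w\xi}(s+\xi t_w)\le\epsilon(L),\tag{3.3}$$
$$\Big|A_\ell(\xi)-\sum_{w\in W}q_we(\ell\xi t_w)A_\ell(r_w\xi)\Big|\le\epsilon(L).\tag{3.4}$$
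For $W=\mathcal I$, both errors are at most $S(\xi)$.

**Lemma 3.2.** *The function $\Psi_\xi(s)$ is jointly continuous and bounded. For $\xi\ge1$, the functions $\Psi_\xi$ are equicontinuous and satisfy $c\le\Psi_\xi\le H(\xi)$. Moreover, distinct words of equal length give distinct maps.*

*Proof.* Continuity holds because the inputs are nonatomic, and $\Psi_\xi\le H(\xi)$ is clear. Every grid has a cell with a point of $K$ in its interior, so $\Psi_\xi(s)>0$. The lower bound now follows from (3.3) with $W(\xi,1)$ and compactness. For $\xi>L$, (3.3) approximates $\Psi_\xi$ within $\epsilon(L)$ by averages of translates of the functions $\Psi_x$, $\rho L\le x\le L$. This proves equicontinuity.

Suppose $f_w=f_{w'}$ for distinct words of equal length. After cancelling a common prefix, their first letters differ. Letting one code begin with $w$ and the others with $w'$ gives $S(\xi)\ge cH(r_w\xi)$. This is bounded away from zero for large $\xi$, contrary to Lemma 3.1. $\square$

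The next lemma reduces the existence problem to the coefficients $A_\ell$.

**Lemma 3.3.** *Suppose that, along some sequence $\xi\to\infty$,*
$$e(\ell\xi t_w)A_\ell(r_w\xi)-A_\ell(\xi)\to0\qquad\text{for every }\ell\ge1\text{ and every word }w.\tag{3.5}$$
*Then, for each $x_0$, the law of $X_1$ given agreement converges weakly to $Q$ along that sequence.*

*Proof.* First, (3.5) always holds for $\ell=0$. Under the weights $q_v$ on $W(\xi,L)$, the quantity $\log(L/(r_v\xi))$ is the overshoot of the level $\log(\xi/L)$ by a random walk with steps $\log(1/r_i)$. Apply the renewal theorem [5, Chapter XI]. In the nonlattice case, the overshoot converges in law as $\xi\to\infty$. In the lattice case, the overshoots for $\xi$ and $r_w\xi$ take the same finitely many values, and the corresponding probabilities have the same limits. Since $A_0$ is continuous and bounded, (3.4) gives
$$\limsup|A_0(r_w\xi)-A_0(\xi)|\le2\epsilon(L)$$
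for every $L$.

Negative $\ell$ follow by conjugation. Thus every Fourier coefficient of $\Psi_{r_w\xi}(s+\xi t_w)-\Psi_\xi(s)$ tends to zero, and by equicontinuity this function tends to zero uniformly. Given agreement, the probability that all codes begin with $w$ is
$$q_w\,\frac{\Psi_{r_w\xi}(s+\xi t_w)}{\Psi_\xi(s)},\qquad s=-\xi x_0,$$
which therefore tends to $q_w$. On this event $X_1\in f_w(K)$. Summing over words of length $M$, and then letting $M\to\infty$, proves the lemma. $\square$

**Remark.** The same argument, with $H$ in place of both $\Psi$ and $A_0$, shows that the law of $X_1$ given $R\le h$ always tends to $Q$ as $h\to0$. The failure in Theorem 2.4(iv) is caused entirely by the grid.

## 4 Conflations That Exist in All Units

The first two lemmas adapt arguments for Fourier transforms to the functions $A_\ell$. The use of overshoots follows [9] and [1], and the proof of Lemma 4.2 follows [18, Theorem 1.5].

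**Lemma 4.1.** *If the system is not lattice, then $A_\ell(\xi)\to0$ as $\xi\to\infty$ for every $\ell\ne0$.*

*Proof.* The limiting overshoot has a bounded density that does not depend on $L$. Hence (3.4) gives
$$\limsup_{\xi\to\infty}|A_\ell(\xi)|\le\frac CL\int_{\rho L}^L|A_\ell(x)|\,dx+\epsilon(L).$$
For fixed $M$, (3.4) also gives
$$|A_\ell(x)|\le C\sum_r\Big|\sum_{|w|=M,\ r_w=r}q_we(\ell xt_w)\Big|+o(1)\qquad(x\to\infty).$$
There are at most $(M+1)^{|\mathcal I|}$ values of $r$. By Lemma 3.2, the $t_w$ in each inner sum are distinct, so its mean square is the sum of the corresponding $q_w^2$. By the Cauchy–Schwarz inequality,
$$\limsup_{L\to\infty}\frac1L\int_{\rho L}^L|A_\ell(x)|\,dx\le C(M+1)^{|\mathcal I|/2}\Big(\sum_iq_i^2\Big)^{M/2}.$$
The right side tends to zero as $M\to\infty$. $\square$

For a lattice system, put
$$\tau_i=t_{i1}-t_{1i}=(1-r_1)t_i-(1-r_i)t_1,\qquad D(x)=\sum_{m\ge0}\|x\theta^{-m}\|^2.$$
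Since the maps have no common fixed point, some $\tau_i$ is nonzero.

**Lemma 4.2.** *Let the system be lattice, and fix $i$ and $\ell\ne0$. Then $A_\ell(\xi)\to0$ along any sequence on which $D(\ell\tau_i\xi)\to\infty$.*

*Proof.* Fix $L$, and define
$$\tilde A(x)=\sum_{w\in W(x,L)}q_we(\ell xt_w)A_\ell(r_wx).$$
This function is bounded, is within $\epsilon(L)$ of $A_\ell$, and satisfies the exact recursion
$$\tilde A(x)=\sum_{i'\in\mathcal I}q_{i'}e(\ell xt_{i'})\tilde A(r_{i'}x)\qquad(x>L).\tag{4.1}$$
Choose an integer $G\ge2\max g_{i'}$ such that every integer at least $G$ is a sum of the $g_{i'}$. Set
$$a_m=|\tilde A(\xi\theta^{-m})|,\qquad b_m=\max_{m\le m'<m+G}a_{m'},\qquad\delta_m=\|\ell\tau_i\xi\theta^{-m}\|^2.$$

Suppose $\rho\xi\theta^{-m}>L$. Apply (4.1) twice and combine the terms for the words $i1$ and $1i$, which have the same ratio and weight. Since $|\cos\pi x|\le1-c\|x\|^2$, this gives $a_m\le(1-c\delta_m)b_{m+1}$. In particular, $b_m\le b_{m+1}$.

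Next let $m-2G<m'\le m-G$, and iterate (4.1) from index $m'$ until the index is at least $m$. Index $m$ is reached with total weight at least $c$, and all other final indices lie in $(m,m+G]$. It follows that
$$b_{m+1-2G}\le(1-c\delta_m)b_{m+1}.$$
Multiply these inequalities along the residue class modulo $2G$ that carries the largest sum of the $\delta_m$. The indices with $m<2G$ or $\rho\xi\theta^{-m}\le L$ contribute a bounded amount to $D$. Hence
$$|\tilde A(\xi)|\le C\exp(-cD(\ell\tau_i\xi)),$$
with constants independent of $\xi$. Thus $\limsup|A_\ell(\xi)|\le\epsilon(L)$, and $L$ is arbitrary. $\square$

If the grids are refined at the same rate as the system, no decay is needed.

**Lemma 4.3.** *For a lattice system, (3.5) holds along $\xi=u\theta^m$ for every $u>0$.*

*Proof.* Put $\alpha_m=A_\ell(u\theta^m)$ and $z_{m,i}=e(\ell u\theta^mt_i)\alpha_{m-g_i}$. These numbers are bounded, and $\alpha_m=\sum_iq_iz_{m,i}+O(S(u\theta^m))$. Therefore
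$$\sum_iq_i|z_{m,i}-\alpha_m|^2=\sum_iq_i\big(|\alpha_{m-g_i}|^2-|\alpha_m|^2\big)+O(S(u\theta^m)).$$
On summing over $m$, the first term on the right telescopes and the second is summable. Hence $z_{m,i}-\alpha_m\to0$. This is (3.5) for one-letter words, and induction on the length gives the rest. $\square$

**Proof of Theorem 2.4(ii).** It suffices to verify (3.5) along $\xi=a2^j$. Nonlattice systems are covered by Lemma 4.1. If $\theta$ is a power of 2, then $a2^j$ splits into finitely many sequences $u\theta^m$, and Lemma 4.3 applies.

It remains to treat a lattice system that is not of Pisot type. Recall *Pisot's theorem* [2, Theorem 2.1]: if $\theta>1$, $x\ne0$ and $\sum_{m\ge0}\|x\theta^m\|^2<\infty$, then $\theta$ is a Pisot number and $x\in\mathbb Q(\theta)$.

Suppose that, for some $\ell\ne0$, $|A_\ell(\xi)|$ stays bounded away from zero along a sequence $\xi\to\infty$. By Lemma 4.2, each $D(\ell\tau_i\xi)$ is bounded along that sequence. Write $\xi=u\theta^M$ with $1\le u<\theta$, and pass to a subsequence on which $u\to u_*$. Fatou's lemma gives $\sum_m\|\ell\tau_iu_*\theta^m\|^2<\infty$. So $\theta$ is Pisot and $u_*\tau_i\in\mathbb Q(\theta)$ for all $i$.

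Moving the fixed point of $f_1$ to 0 and rescaling by $u_*$ replaces $t_i$ by $u_*\tau_i/(1-r_1)$. The system is then of Pisot type, a contradiction. Hence $A_\ell(\xi)\to0$ for all $\ell\ne0$, and (3.5) holds. $\square$

**Remark.** By Lemma 4.3, the self-conflation of $C_{1/3}$ would exist in all units if ternary intervals were used in Definition 2.1. For singular inputs, then, the choice of base in that definition matters.

## 5 Algebraic Units and Typical Units

In this section the system is exceptional. Then $\log\theta/\log2$ is irrational. Indeed, if a power of $\theta$ were a power of 2, all conjugates of $\theta$ would have the same modulus, so $\theta$ would be an integer and a power of 2.

Fix a nonzero $\tau=\tau_i$. Replacing $\xi$ by $r_w\xi$ changes $D(\ell\tau\xi)$ by a bounded amount. So, by Lemma 4.2, condition (3.5) holds along every sequence for which
$$D(\ell\tau\xi)\to\infty\qquad\text{for every }\ell\ge1.\tag{5.1}$$

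**Proof of Theorem 2.4(i).** The nonexceptional case was settled in Section 4. In the exceptional case, choose $u_*\in(1,\theta)$ with $\tau u_*\notin\mathbb Q(\theta)$. By irrationality, there is a subsequence on which $a2^j=u_j\theta^{M_j}$ with $u_j\to u_*$. Fatou's lemma and Pisot's theorem give (5.1) on this subsequence. By Lemma 3.3, the image of $Q$ is always a limit point, so it is the only possible limit. $\square$

The next lemma uses the following form of *Matveev's theorem* [10]. Let $\alpha_1,\dots,\alpha_4$ be nonzero elements of a fixed number field, with logarithmic heights $\operatorname{ht}(\alpha_s)$, and let $b_s$ be integers with $|b_s|\le B$, where $B\ge2$. If $\Lambda=\prod_s\alpha_s^{b_s}-1\ne0$, then
$$\log|\Lambda|\ge-C\log B\prod_s\max(1,\operatorname{ht}(\alpha_s)),$$
where $C$ depends only on the field. The proof combines Stewart's method [17] with the recurrence argument of [18, Lemma 3.1].

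**Lemma 5.1.** *If $\alpha>0$ is algebraic, then $D(\alpha2^j)\ge c\log j/\log\log j$ for all large $j$, where $c$ depends on $\alpha$ and $\theta$.*

*Proof.* Write $\alpha2^j=u\theta^M$ with $1\le u<\theta$, so that $M$ is comparable to $j$. Let $N_m$ be the integer nearest to $u\theta^m$. Factor the minimal polynomial of $\theta$ as
$$F(x)=\sum_{s=0}^dF_sx^s=(x-\theta)\sum_{s=0}^{d-1}B_sx^s,$$
and put $y_m=\sum_sB_sN_{m+s}\in\mathbb Z[\theta]$. Then
$$y_m=F'(\theta)u\theta^m+O(1),\qquad y_{m+1}-\theta y_m=\sum_{s=0}^dF_s(N_{m+s}-u\theta^{m+s})\in\mathbb Z.$$
Every conjugate of $y_m$ is $O(\theta^m)$. Thus $y_m\neq0$ and $\operatorname{ht}(y_m)\le Cm$ for $m\ge m_0$, with $m_0\ge1$ independent of $j$.

Call $m$ *active* if $y_{m+1}\ne\theta y_m$. In that case $\|u\theta^{m+s}\|\ge1/\sum|F_{s'}|$ for some $0\le s\le d$.

Let $m_0\le m\le\sqrt j$, and suppose that $[m,m')$ contains no active index. Then $y_{m'}=\theta^{m'-m}y_m$, so
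$$\Lambda:=y_m\,(F'(\theta)\alpha)^{-1}\,2^{-j}\,\theta^{M-m}-1=\frac{y_{m'}}{F'(\theta)u\theta^{m'}}-1=O(\theta^{-m'}).$$
For large $j$, $\Lambda\ne0$. Otherwise $\alpha\in\mathbb Q(\theta)$ and $y_m=F'(\theta)\alpha2^j\theta^{m-M}$. If $d\ge2$, another conjugate of the right side has modulus at least $c2^j$, whereas the conjugates of $y_m$ are $O(\theta^{\sqrt j})$. If $d=1$, an odd prime divides $\theta$, and the right side has negative valuation at that prime, although $y_m$ is an integer.

Matveev's theorem now gives $m'\le Cm\log j$. After enlarging $C$, every interval $[m,Cm\log j)$ with $m_0\le m\le\sqrt j$ contains an active index. At least $c\log j/\log\log j$ of these intervals are disjoint, and all of them lie below $M-d$. Since $D(\alpha2^j)\ge\sum_{m=0}^M\|u\theta^m\|^2$, the lemma follows. $\square$

**Proof of Theorem 2.4(iii).** Let $\mathcal E$ be the set of $a$ for which (5.1) fails along $\xi=a2^j$. The conflation exists for $a\notin\mathcal E$ by Lemma 3.3. If $a$ and the $t_i$ are algebraic, then $a\notin\mathcal E$ by Lemma 5.1.

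The dimension bound is the Erdős–Kahane argument (see [13]). Fix positive integers $\ell$, $T$ and $a_0$, and let
$$\mathcal E_j=\{0<a\le a_0:D(\ell\tau a2^j)\le T\}.$$
For $a\in\mathcal E_j$, put $x=\ell\tau a2^j$, and now let $N_m$ be the integer nearest to $x\theta^{-m}$. There is an $M=O(j)$, independent of $a$, with $N_M=0$. Also
$$|N_m-\theta N_{m+1}|\le\|x\theta^{-m}\|+\theta\|x\theta^{-m-1}\|.$$
The right side is bounded, and is less than $\frac12$ for all but $O(T)$ indices. So $N_{m+1}$ determines $N_m$ except at $O(T)$ indices, where there are boundedly many choices.

Hence $N_0$ has $O(j^C)$ possible values, and $\mathcal E_j$ is covered by $O(j^C)$ intervals of length $O(2^{-j})$. As $\sum_jj^C2^{-js}<\infty$ for every $s>0$, the set $\limsup_j\mathcal E_j$ has Hausdorff dimension zero. The set $\mathcal E$ is a countable union of such sets. $\square$

## 6 Units in Which No Conflation Exists

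In this section the system is exceptional and all the $P_k$ are singular. An increasing affine change of variable only relabels the units, so it may be assumed that $t_i\in\mathbb Z[\theta]$. The first task is to find a coefficient $A_\ell$ that does not decay. The second is to show that its effect cannot be cancelled by the other coefficients.

For $\gamma\in\mathbb Z[\theta]$, let $|\gamma|'$ be the sum of the moduli of its images under the nonidentity embeddings of $\mathbb Q(\theta)$. Since traces are integers, there is a $\kappa<1$ such that
$$\|\gamma\theta^m\|\le|\gamma|'\kappa^m\qquad(m\ge0).\tag{6.1}$$
In particular, $e(\gamma\theta^mt_w)\to1$ for every word $w$.

Let $d$ be the degree of $\theta$. By a theorem of Brémont [1, Theorem 2.4], for a lattice system with Pisot base and $t_i\in\mathbb Z[\theta]$, the vector
$$\theta^m(X_k,\theta X_k,\dots,\theta^{d-1}X_k)\bmod\mathbb Z^d$$
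converges in law to a probability $\Gamma_k$ on the torus, and $\Gamma_k$ is singular to Haar measure when $P_k$ is singular. Identifying $\mathbb Z[\theta]$ with the characters of the torus, write
$$\hat\Gamma_k(\gamma)=\lim_mE\,e(\gamma\theta^mX_k).$$

**Lemma 6.1.** *(i) If $z_1,\dots,z_n\in\mathbb C$ and $\sum z_k\ne0$, then $\sum z_k\hat\Gamma_k(\gamma)\ne0$ for some nonzero $\gamma\in\mathbb Z[\theta]$.*

*(ii) If $V$ is an integrable function of the codes and $\gamma\in\mathbb Z[\theta]$, then $E[Ve(\gamma\theta^NX_k)]\to\hat\Gamma_k(\gamma)EV$ as $N\to\infty$.*

*Proof.* The measure $\sum z_k\Gamma_k$ is singular and has nonzero total mass, so it is not a multiple of Haar measure. This proves (i).

By approximation in $L^1$, it suffices to prove (ii) when $V$ is the indicator that the codes begin with prescribed words. On that event $X_k=t_w+r_wX_k'$, where $X_k'$ has conditional law $P_k$. Now use $e(\gamma\theta^Nt_w)\to1$ and the fact that $r_w$ is a power of $\theta^{-1}$. $\square$

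**Lemma 6.2.** *There are $\eta>0$ and an integer $\ell\ne0$ such that $\ell/\eta\in\mathbb Z[\theta]$ and $A_\ell(\theta^m/\eta)$ converges to a nonzero limit $A$.*

*Proof.* For $m\in\mathbb Z$ and $\gamma\in\mathbb Z[\theta]$, define complex measures on $[0,1]$ by
$$\nu^-_{k,m}(\gamma;B)=\theta^{m\beta}E\big[e(\gamma\theta^mX_k);\ X_k=Y,\ \theta^mR\in B\big].$$
Define $\nu^+_{k,m}$ in the same way with $Z$ in place of $Y$.

*Step 1: convergence.* Fix $k$, $\gamma$ and the sign, and abbreviate these measures to $\nu_m$. Their total variations are at most $H(\theta^m)$. Conditioning on the first letters and using (6.1) gives
$$\nu_m=\sum_iq_i\nu_{m-g_i}+\varepsilon_m.$$
Here $\varepsilon_m$ has total variation at most $S(\theta^m)+C|\gamma|'\kappa^m$ for $m\ge0$, and at most $2\theta^{m\beta}$ for $m<0$.

Since $\nu_m\to0$ as $m\to-\infty$, iteration gives $\nu_m=\sum_{l\le m}u_{m-l}\varepsilon_l$, where $u_l$ is the probability that the walk with steps $g_i$ and weights $q_i$ visits $l$. The $u_l$ converge by the renewal theorem. Hence $\nu^\pm_{k,m}(\gamma;\cdot)$ converges in total variation to a measure $\nu_k^\pm(\gamma;\cdot)$, uniformly over any set of $\gamma$ on which $|\gamma|'$ is bounded.

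The limit is dominated by the finite positive measure $\nu_k^\pm(0;\cdot)$, which is nonatomic because $R$ has no atoms.

Since $|\gamma_0+\gamma_1\theta^N|'$ is bounded in $N$, this uniformity and Lemma 6.1(ii) give
$$\nu_k^\pm(\gamma_0+\gamma_1\theta^N;B)\to\hat\Gamma_k(\gamma_1)\,\nu_k^\pm(\gamma_0;B)\qquad(N\to\infty).\tag{6.2}$$
Put $\nu^\pm=\sum_k\nu_k^\pm$. The $X_k$ are almost surely distinct and $Z=Y+R$, so
$$\nu^+(\gamma;ds)=e(\gamma s)\,\nu^-(\gamma;ds).\tag{6.3}$$

*Step 2: the two measures differ.* The numbers $\nu_k^-(0;[0,1])$ have sum $\lim H(\theta^m)>0$. Apply Lemma 6.1(i) to them, and then (6.2) with first term zero. This produces a nonzero $\gamma_0\in\mathbb Z[\theta]$ such that $\nu^-(\gamma_0;\cdot)\ne0$.

That measure is nonatomic, and $1-e(\gamma_0s)$ has only finitely many zeros in $[0,1]$. By (6.3), $(\nu^--\nu^+)(\gamma_0;\cdot)\ne0$. Hence there is an $\eta_0\in(0,1)$ such that the numbers
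$$z_k=(\nu_k^--\nu_k^+)(\gamma_0;[0,\eta_0])$$
have nonzero sum.

*Step 3: making the frequency an integer.* By Lemma 6.1(i), choose $\gamma_1\ne0$ with $\sum z_k\hat\Gamma_k(\gamma_1)\ne0$. Since $|\gamma_0+\gamma_1\theta^N|\to\infty$, there are numbers $\eta_N\to\eta_0$ such that $(\gamma_0+\gamma_1\theta^N)\eta_N$ is a nonzero integer for large $N$. By (6.2) and the domination in Step 1,
$$(\nu^--\nu^+)(\gamma_0+\gamma_1\theta^N;[0,\eta_N])\to\sum_kz_k\hat\Gamma_k(\gamma_1)\ne0.$$
Fix a large $N$, and put $\gamma=\gamma_0+\gamma_1\theta^N$, $\eta=\eta_N$ and $\ell=\gamma\eta$. Then (3.2) gives
$$A_\ell(\theta^m/\eta)\to\frac{\eta^{-\beta}}{2\pi\mathrm i\ell}\,(\nu^--\nu^+)(\gamma;[0,\eta])\ne0.\qquad\square$$

The category argument at the end of the next proof is modelled on that of Nazarov, Peres and Shmerkin [11, Theorem 4.1].

**Proof of Theorem 2.4(iv).** Take $\ell$, $\eta$ and $A$ from Lemma 6.2, and put $\xi_m=\theta^m/\eta$. For every continuous $\phi$,
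$$\xi_m^\beta E\big[\phi(Y)e(\ell\xi_mY)\hat J(\ell,\xi_mR)\big]\to A\int\phi\,dQ.\tag{6.4}$$
To see this, split according to a common prefix $w$ of length $M$. The remainder tends to zero by Lemma 3.1(ii). If $\phi(Y)$ is replaced by $\phi(t_w)$, the contribution of $w$ is
$$q_w\phi(t_w)e(\ell\xi_mt_w)A_\ell(r_w\xi_m),$$
which tends to $q_w\phi(t_w)A$. The total error of this replacement tends to zero as $M\to\infty$, uniformly in $m$, because $H$ is bounded. This proves (6.4).

Fix $x_0$. Choose a compact interval $I$ centered at a point of $K\setminus\{x_0\}$, so short that $\ell'(I-x_0)$ and $\ell(I-x_0)$ are disjoint for all integers $\ell'\ne\ell$. In particular, $x_0\notin I$. Choose a smooth real function $\psi$ supported in $I$ with
$$\int\psi\,dQ=0<\int\psi^2\,dQ.$$
Let $\chi$ be the Schwartz function satisfying $\int e(\ell(x-x_0)\zeta)\chi(\zeta)\,d\zeta=\psi(x)$ for all $x$. For $x\in I$, this integral vanishes if $\ell$ is replaced by any other integer. Integrating the Fejér means of $J(\cdot,h)$ therefore gives
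$$\int J(v+\zeta(x-x_0),h)\chi(\zeta)\,d\zeta=\hat J(\ell,h)e(\ell v)\psi(x)\qquad(x\in I).\tag{6.5}$$

Define
$$U(\xi)=\xi^\beta E\big[\psi(Y)J(\xi(Y-x_0),\xi R)\big],$$
$$V_m(\zeta)=\xi_m^\beta E\big[\psi(Y)J((\xi_m+\zeta)(Y-x_0),\xi_mR)\big].$$
The $V_m$ are uniformly bounded. By (6.5), and (6.4) with $\phi=\psi^2$,
$$\Big|\int V_m\chi\,d\zeta\Big|\to\Delta:=|A|\int\psi^2\,dQ>0.$$
Choose $T$ so that $\int_{|\zeta|>T}|V_m\chi|\,d\zeta<\Delta/2$ for all $m$.

Next,
$$\int_{-T}^T|V_m(\zeta)-U(\xi_m+\zeta)|\,d\zeta\to0.\tag{6.6}$$
Indeed, the ratio of the two prefactors tends to 1. For large $m$, both indicators vanish unless $R\le2/\xi_m$, an event of probability $O(\xi_m^{-\beta})$. On that event, they differ only if $(\xi_m+\zeta)(Y-x_0)+\xi_mR$ is within $2T/\xi_m$ of an integer. For fixed $R$ and $Y\in I$, this occurs on a set of $\zeta\in[-T,T]$ of measure $O(1/\xi_m)$. Fubini's theorem gives (6.6).

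Consequently, with $\delta=\Delta/(4\int|\chi|)$, the set
$$O=\{\xi>0:|U(\xi)|>\delta\}$$
contains a point within $T$ of $\xi_m$ for every large $m$. It is open, since the inputs are nonatomic and $U$ is therefore continuous. Because $\log\theta/\log2$ is irrational, every $a>0$ is a limit of numbers $2^{-j}\xi_m$ with $j,m\to\infty$. So $\bigcup_{j\ge j_0}2^{-j}O$ is open and dense for each $j_0$. By Baire's theorem, the set of $a$ such that $|U(a2^j)|>\delta$ infinitely often is a dense $G_\delta$.

If the conflation existed for such an $a$, part (i) would give
$$\frac{U(\xi)}{\Psi_\xi(-\xi x_0)}=E[\psi(Y)\mid\text{agreement}]\to\int\psi\,dQ=0$$
along $\xi=a2^j$. This is impossible, since $\Psi$ is bounded. $\square$

## 7 Separated Families and Independent Digits

Recall that the *open set condition* requires a nonempty open set whose images under the $f_i$ are disjoint subsets of it. The next theorem shows that separation is a common property, and that it allows overlaps.

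**Theorem 7.1.** *The inputs are separated in each of the following cases:*

*(i) the sets $f_i(K)$ are disjoint;*

*(ii) $P_1=\dots=P_n$ and the open set condition holds;*

*(iii) for Lebesgue-almost every $(t_i)$, when the ratios and weights are fixed with $\max r_i<\frac12$ and $\beta<1$.*

*Proof.* In case (i), $S(\xi)=0$ for large $\xi$, and Lemma 3.1(i) applies.

In case (ii), let $\xi>1$. Each interval $I_l=[l/\xi,(l+2)/\xi]$ meets boundedly many of the sets $f_w(K)$ with $w\in W(\xi,1)$, by the standard volume argument [7]. Each of these sets also meets boundedly many $I_l$. By Hölder's inequality,
$$\Pr(\xi R\le1)\le\sum_lP_1(I_l)^n\le C\sum_{w\in W(\xi,1)}\lambda_w\le C\xi^{-\beta}.$$

Case (iii) is a transversality argument as in [16]. The point with code $\omega$ is a linear function of $(t_i)$. Given two codes with $\omega_1\ne\omega_1'$, differentiate in the direction whose $i$th coordinate is $1-r_i$ for $i=\omega_1$ and $-(1-r_i)$ otherwise. The difference of the two points has derivative at least $2-4\max r_i>0$. So the integral of $S(\xi)$ over any bounded set of translations is $O(\xi^{\beta-1})$. Thus $\sum_mS(2^m)<\infty$ almost everywhere. $\square$

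In case (ii), the inputs cannot in general be allowed to differ. Let $b\ge2$ be an integer, and let $X_k\in[0,1]$ have independent base-$b$ digits with positive mass function $p_k$. Put
$$\lambda=\sum_{i=0}^{b-1}\prod_kp_k(i),\qquad\sigma=\max_{\emptyset\ne B\subsetneq\{1,\dots,n\}}\ \prod_{k\in B}p_k(0)\prod_{k\notin B}p_k(b-1).$$
The first number is the rate of agreement through equal digits. The second is the rate of agreement through carries, as between $0.4999\ldots$ and $0.5000\ldots$.

**Theorem 7.2.** *These digit distributions are separated if and only if $\sigma<\lambda$.*

*(i) If $\sigma<\lambda$, the conflation exists and has independent digits with mass function $\lambda^{-1}\prod_kp_k$.*

*(ii) If $\sigma>\lambda$ and $b$ is not a power of 2, every weak limit point of $\mu_j/\mu_j(\mathbb R)$ is concentrated on the $b$-adic rationals.*

*Proof.* Here $b^{-\beta}=\lambda$. Suppose the first digits are not all equal and $R\le b^{-m}$, with $m\ge2$. Then the observations lie on both sides of some point $i/b$, and within $b^{-m}$ of it. In places $2,\dots,m$, those on the right have digit 0 and those on the left have digit $b-1$. This has probability at most $C\sigma^m$.

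Conversely, prescribing such digits for a maximizing set $B$ shows that, with probability at least $c\sigma^m$, the observations lie on both sides of $1/b$ and within $b^{-m-2}$ of it. Hence $S(b^m)$ is comparable to $(\sigma/\lambda)^m$. Lemma 3.1(i) gives the criterion, and Corollary 2.5 gives (i).

For (ii), choose $m$ with $b^{-m-1}<2^{-j}\le b^{-m}$. Since $b\nmid2^j$, the point $1/b$ is at distance more than $b^{-m-2}$ from $2^{-j}\mathbb Z$. So $\mu_j(\mathbb R)\ge c\sigma^m$. For $m\ge l_0$, the probability that $R\le b^{-m}$ and the first $l_0$ digits all agree is at most
$$C\sum_{l=l_0}^m\lambda^l\sigma^{m-l}\le C\sigma^m(\lambda/\sigma)^{l_0}.$$
If the observations share a dyadic interval but not their first $l_0$ digits, they lie within $2^{-j}$ of $b^{-l_0}\mathbb Z$. Every limit point therefore gives that closed set mass at least $1-C(\lambda/\sigma)^{l_0}$. Let $l_0\to\infty$. $\square$

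**Example 7.3.** Let $b=3$, $p_1=(0.8,0.1,0.1)$ and $p_2=(0.1,0.1,0.8)$. Then $\lambda=0.17$ and $\sigma=0.64$. Both inputs are continuous with support $[0,1]$, but every limit point of the normalized dyadic products is purely atomic.

The results above do not cover the critical case $\sigma=\lambda$, or general overlapping inputs that are not separated. Nor do they decide every individual transcendental unit. For instance, they leave open whether the Cantor distribution on $[0,\pi]$ has a conflation with itself.
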